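\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Persistent Bias of Budget-Splitting Experiments\\ in Large Advertising Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the budget-splitting experiment, in which a publisher tests a treatment on a fraction $q$ of its users together with the same fraction of every advertiser's budget. Yu's confidence interval for this design contains a bias term that is expected to be negligible in large populations. We determine how large this term can remain when a fixed market is scaled up, for second-price auctions with i.i.d.\ pages and daily budgets released at an even pace. With at most two budgeted advertisers, it always vanishes. With three, its worst case is exactly $1-q$ times the maximum payment, as though the experiment said nothing about the remaining traffic. We also construct a single market, with four budgeted advertisers who bid a fixed value whenever they can afford it, in which an even split reports the \emph{negative} of the true effect of a reserve price, up to an arbitrarily small error, at every sufficiently large population size.
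\end{abstract}

\section{Introduction}

A publisher that wants to evaluate a new reserve price cannot simply show it to half of its users. The two halves draw on the same advertising budgets, so money gained in one half may be money lost in the other. The budget-splitting design \cite{LMK} removes this interference by giving each half its own share of every budget. It leaves one question open: does a small copy of the market behave like the whole market?

\subsection{The large-market heuristic}

Yu \cite{Yu} models users, advertisers and the publisher as a Markov chain, and gives a confidence interval for the long-term treatment effect under budget-splitting. Its half-width has a sampling term and a bias term. The bias term is proportional to the difference in stationary revenue per impression between an arm of the experiment and the full market. Yu expects this difference to be negligible when there are many users, and drops it to obtain a rule for the duration of an experiment. Liu, Mao and Kang \cite{LMK} similarly assume a ``stable system,'' and argue that stability sets in beyond some number of users.

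We test this expectation in a setting favorable to it. The advertisers, their bids and the distribution of pages are all fixed. Only traffic and budgets grow, in proportion, so each payment becomes a vanishing fraction of a budget.

\subsection{Budgets that oscillate}

In a second-price auction, a losing bidder sets the winner's price. When she runs out of money, the winner's impressions become cheap and his unspent budget builds up. He can then keep prices high for a third advertiser, who runs out of money in turn. Along a cycle of advertisers, each shortage can last longer than the one before by a constant factor.

The first shortage of the day has a length set by the size of a bid, which budget-splitting does not change. The stage of the cycle at which the day ends therefore depends on the \emph{logarithm} of the market size. A half-size market ends the day at a different stage, however large the market is. We show that random traffic need not wash out this dependence.

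\subsection{Application to reserve prices}

A reserve price adds revenue when price-setting bidders are absent, and can lose revenue when they are present. If the two regimes alternate each time the number of impressions doubles, then halving the market reverses the effect of the reserve price.

Section~\ref{sec:model} describes the market, and Section~\ref{sec:inf} describes the experiment and states the results. There are three contributions.
\begin{enumerate}
\item We find all the pairs of revenues that an arm and the full market can have in the large-market limit. With at most two budgeted advertisers, the two revenues agree. With three, only the trivial worst-case bounds hold (Theorem~\ref{thm:main}).
\item We construct a fixed market in which an even split reports the negative of the treatment effect, up to a small error, at all large sizes (Theorem~\ref{thm:mirror}).
\item We show that, with more advertisers, revenue as a function of the split fraction can approximate any nondecreasing Lipschitz curve. Extrapolating from several fractions is therefore not a general remedy (Theorem~\ref{thm:curves}).
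\end{enumerate}

\section{Model}\label{sec:model}

We use a simple instance of the model of \cite{Yu}. Each session is a single page, so no permutation of impressions is needed, and users do not react to ads.

\subsection{Pages, bids and budgets}

A \emph{market} has finitely many page types $x$, with probabilities $\nu_x$. It has $m$ \emph{budgeted} advertisers, and finitely many \emph{unbudgeted} ones whose budgets never bind. At \emph{size} $N$, users arrive as a Poisson process of rate $N$ per day, and each views one page of an independent random type.

Budgeted advertiser $i$ has a daily budget $\rho_iN$, where $\rho_i>0$. It is released to her at a constant rate over the day. Her \emph{balance} is the money released so far minus the money spent, and it expires at midnight. This is a hard version of the practice of pacing spending along a schedule \cite{AGWY}.

Each advertiser targets some page types, with a fixed bid $b_{ix}$ on each. A budgeted advertiser enters an auction of type $x$ when her balance is at least a fixed \emph{threshold} $h_{ix}\ge b_{ix}$. The market is \emph{plain} if $h_{ix}=b_{ix}$ throughout, so that everyone bids whenever she can afford to.

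Each page is sold in a second-price auction with reserve price $p(x)$. The highest bid wins if it is at least $p(x)$, with ties broken by a fixed order of the advertisers. The winner pays the larger of $p(x)$ and the second-highest bid, taken to be zero if there is none.

\begin{assumption}[Discrete money]
Bids, thresholds, reserve prices and the numbers $\rho_i$ are rational. The probabilities $\nu_x$ are arbitrary.
\end{assumption}

\subsection{Publisher revenue}

Measure time from midnight in units of $1/N$ day. Pages then arrive at rate $1$, and money is released at rates $\rho_i$. The vector of balances $Z(t)$ is a Markov process that starts at $0$ and whose law does not depend on $N$. The size only determines the time $t=N$ at which the day ends.

Let $\bar r(z)$ be the expected payment for one page when the balances are $z$. The expected daily revenue and the revenue per impression are
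\begin{equation}\label{eq:R}
R(N)=\E\int_0^N\bar r(Z(t))\,dt,\qquad r(N)=R(N)/N.
\end{equation}

\begin{remark}[Ergodicity]
The assumptions of the main theorem of \cite{Yu} hold at every size. Sessions and payments are bounded, and bids are fixed functions of the page and the balance. The number of impressions per day averages to $N$, and daily budgets dwarf payments when $N$ is large. Finally, consider the chain of pages, balances and times of day, indexed by impressions. From any state, the next impression falls on a later day with probability at least $e^{-N}$, and the next state then has a fixed law. So the chain is aperiodic and uniformly ergodic.
\end{remark}

\section{Inference}\label{sec:inf}

\subsection{Long-term treatment effect}

A treatment is a reserve price function. For two treatments $v$ and $w$, write $r_v$ and $r_w$ for the function $r$ of \eqref{eq:R}. The effect on expected revenue over $k$ days is
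\[
\Delta=kN\big(r_v(N)-r_w(N)\big).
\]

\subsection{Experimental design: budget-splitting}

Each user is assigned independently to treatment $v$ with probability $q\in(0,1)$, and to $w$ otherwise. Each advertiser has a copy in both arms, with the same bids and thresholds, and released money is divided in proportions $q$ and $1-q$. If the arms earn $S_v$ and $S_w$ in $k$ days, the estimate of $\Delta$ is $\hat\Delta=S_v/q-S_w/(1-q)$.

By Poisson thinning, the arms are the same market at sizes $qN$ and $(1-q)N$. Hence
\begin{equation}\label{eq:hat}
\E\hat\Delta=kN\big(r_v(qN)-r_w((1-q)N)\big).
\end{equation}
Days are i.i.d., so $(\hat\Delta-\E\hat\Delta)/k\to0$ almost surely as $k\to\infty$. The quantity $|\E_{\pi'}r-\E_{\pi(v)}r|$ in the bias term of \cite{Yu} equals $|r_v(qN)-r_v(N)|$.

If no payment exceeds $1$, then \eqref{eq:R} gives $0\le R(N)-R(qN)\le(1-q)N$, that is,
\begin{equation}\label{eq:manski}
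q\,r(qN)\;\le\;r(N)\;\le\;q\,r(qN)+1-q.
\end{equation}
These have the form of Manski's worst-case bounds \cite{Manski}. They count the revenue of the tested traffic, and allow the rest of the traffic to earn anything at all.

\subsection{Main result: the exact range of the bias}

Consider all markets and reserve prices with at most $m$ budgeted advertisers and no payment above $1$. For each of them, collect the limit points of $(r(qN),r(N))$ as $N\to\infty$. Let $\mathcal A_m(q)$ be the closure of the set of all these points.

\begin{theorem}[Two advertisers versus three]\label{thm:main}
Let $q\in(0,1)$.
\begin{enumerate}
\item If $m\le2$, then $r(N)$ converges in every market, and $\mathcal A_m(q)=\{(y,y):0\le y\le1\}$.
\item If $m\ge3$, then
\[
\mathcal A_m(q)=\{(y,y'):0\le y\le1,\ qy\le y'\le qy+1-q\}.
\]
If $m\ge4$, plain markets already give this whole set.
\end{enumerate}
In particular, the supremum over markets of $\limsup_N|r(qN)-r(N)|$ is $0$ for $m\le2$ and $1-q$ for $m\ge3$.
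\end{theorem}

The bias need not be confined to a sparse sequence of sizes. Define a continuous function $\phi$ on $(0,\infty)$ by
\[
\phi(N)=\frac14-\frac1{3N}\quad\text{for }1\le N\le2,\qquad \phi(2N)=-\phi(N).
\]
It swings between $-1/12$ and $1/12$.

\begin{theorem}[Reversal]\label{thm:mirror}
For every $\epsilon>0$, there is a plain market with four budgeted advertisers, and there are two treatments $v,w$ with payments at most $1$, such that for $q=1/2$, all sufficiently large $N$, and all $k$,
\[
\Big|\frac{\Delta}{kN}-\phi(N)\Big|\le\epsilon
\qquad\text{and}\qquad
\Big|\frac{\E\hat\Delta}{kN}+\phi(N)\Big|\le\epsilon .
\]
\end{theorem}

\begin{remark}[Confidence intervals]
We have $|\phi(N)|>\epsilon$ on all but a fraction $O(\epsilon)$ of each range $[2^j,2^{j+1}]$. Fix such a large size. Any interval centered at $\hat\Delta$ with half-width $o_P(k)$ then lies entirely on the wrong side of zero, with probability tending to one as $k\to\infty$. This includes the interval of \cite{Yu} once its bias term is dropped. Revenue per impression is about $1/2$ in this market, so the misreported effect reaches about one sixth of revenue.
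\end{remark}

\begin{remark}[Oscillation is necessary]
In every market, $\int_1^M(r(N)-r(qN))\,dN/N$ telescopes and stays bounded in $M$. So the bias cannot keep one sign and stay away from zero. Exceptional sizes are also unavoidable. If the continuous function $r_v-r_w$ stayed away from zero, it would have a constant sign, and the even split would report that sign.
\end{remark}

By \eqref{eq:R}, the curve $u\mapsto R(uN)/N$ gives the expected revenue of an arm of any fraction $u$, and also how revenue accumulates during the day. When payments are at most $1$, it is nondecreasing and $1$-Lipschitz. To leading order, it has no other constraint.

\begin{theorem}[Arbitrary revenue curves]\label{thm:curves}
Let $F:[0,1]\to[0,1]$ be nondecreasing and $1$-Lipschitz with $F(0)=0$, and let $\epsilon\in(0,1)$. There are a number $\Gamma>1$ and a plain market, with $O(1/\epsilon)$ budgeted advertisers and payments at most $1$, such that
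\[
\sup_{0\le u\le1}\big|R(uN)/N-F(u)\big|\le\epsilon
\]
for $N=\Gamma^j$ and all sufficiently large integers $j$.
\end{theorem}

The proofs are in Appendix~\ref{sec:proofs}, and have two main parts. First, for two advertisers, we cut the trajectory into regenerative pieces and treat the critical cases with Wald's martingale and a Tauberian theorem. Second, we build a small market in which one advertiser's ability to bid follows a prescribed square wave in $\log t$.

\section{Related Works}

Basse, Azari Soufiani and Lambert \cite{BSL} study the splitting of quotas in auction experiments, and Liu, Mao and Kang \cite{LMK} introduce budget-splitting. The unbiasedness theorem of \cite{LMK} assumes that expected revenue is proportional to market size. Our examples show that this can fail to leading order at arbitrarily large sizes. Liao and Kroer \cite{LK} justify budget-splitting for first-price pacing equilibria, which are static and so exclude the dynamics studied here. Li and Tang \cite{LT} find empirical biases in naive A/B tests of second-price autobidding markets. Shen et al.\ \cite{SYLZ} quantify the loss in match quality caused by isolating both sides of a market. That mechanism is absent here, since both arms keep every advertiser.

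Our cycle of price-setters is the ``repressilator'' motif of Paes Leme et al.\ \cite{PPSSZ}, who obtain oscillations in differential equations for autobidders. Oscillation with a fixed period averages out in a large market, and we need a period that grows geometrically. Expanding cycles are well known in queueing networks \cite{LuKumar,RS} and for reflected Brownian motion in three dimensions \cite{BDH}, and we borrow that idea.

The closest precedent for the threshold between two and three is the work of Br\'azdil, Kiefer, Ku\v cera and Novotn\'y \cite{BKKN} on probabilistic counter systems. They prove that time averages converge almost surely for two counters under a nondegeneracy condition, and that convergence can fail for three. Bias concerns \emph{expected} averages, which changes both halves of the problem. Pathwise oscillation does not imply bias, because a random phase can cancel it. Conversely, our positive result includes the zero-drift cases, where averages can fluctuate as in Lamperti's arcsine laws \cite{Lamperti}. We use the standard method of induced chains on the faces of an orthant \cite{FMM}.

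\section{Discussions}

A large population does not by itself justify dropping the bias term in \cite{Yu}. Once three budgets interact, no general bound on the bias of an arm improves on \eqref{eq:manski}. Our examples are worst cases with large, unoptimized constants, and they do not show that real markets oscillate. They also do not rule out methods that fit the market from bid logs and then simulate it at full size.

Equation~\eqref{eq:R} suggests a repair. Give an arm with traffic fraction $q$ the \emph{entire} daily budget, release it over $1/q$ days, and let it expire only then. In our model this arm is an exact slowed-down copy of the full market. The repair relies on traffic being stationary over the day.

Two questions remain open. One is whether three budgeted advertisers suffice in a plain market, since our three-advertiser example has one threshold that exceeds the corresponding bid. The other is whether two advertisers can produce persistent bias when amounts of money are allowed to be irrational.

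\begin{thebibliography}{99}
\bibitem{AGWY} D. Agarwal, S. Ghosh, K. Wei and S. You. Budget pacing for targeted online advertisements at LinkedIn. \emph{KDD}, 2014.
\bibitem{BSL} G. Basse, H. Azari Soufiani and D. Lambert. Randomization and the pernicious effects of limited budgets on auction experiments. \emph{AISTATS}, 2016.
\bibitem{BDH} M. Bramson, J. G. Dai and J. M. Harrison. Positive recurrence of reflecting Brownian motion in three dimensions. \emph{Ann. Appl. Probab.} 20, 2010.
\bibitem{BKKN} T. Br\'azdil, S. Kiefer, A. Ku\v cera and P. Novotn\'y. Long-run average behaviour of probabilistic vector addition systems. \emph{LICS}, 2015.
\bibitem{FMM} G. Fayolle, V. A. Malyshev and M. V. Menshikov. \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
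\bibitem{Lamperti} J. Lamperti. An occupation time theorem for a class of stochastic processes. \emph{Trans. Amer. Math. Soc.} 88, 1958.
\bibitem{LT} J. Li and P. Tang. Vulnerabilities of single-round incentive compatibility in auto-bidding: theory and evidence from ROI-constrained online advertising markets. arXiv:2210.06107.
\bibitem{LK} L. Liao and C. Kroer. Statistical inference and A/B testing for first-price pacing equilibria. arXiv:2301.02276.
\bibitem{LMK} M. Liu, J. Mao and K. Kang. Trustworthy online marketplace experimentation with budget-split design. arXiv:2012.08724.
\bibitem{LuKumar} S. H. Lu and P. R. Kumar. Distributed scheduling based on due dates and buffer priorities. \emph{IEEE Trans. Automat. Control} 36, 1991.
\bibitem{Manski} C. F. Manski. Nonparametric bounds on treatment effects. \emph{Amer. Econ. Rev.} 80, 1990.
\bibitem{PPSSZ} R. Paes Leme, G. Piliouras, J. Schneider, K. Spendlove and S. Zuo. Complex dynamics in autobidding systems. arXiv:2406.19350.
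\bibitem{RS} A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Problems Inform. Transmission} 28, 1992.
\bibitem{SYLZ} Y. Shen, Y. Yan, W. Li and C. Zhu. The price of isolation: estimating the ecosystem cost of symmetric two-sided A/B testing. arXiv:2608.04432.
\bibitem{Yu} J. Y. Yu. Causal inference on stopped random walks in online advertising. arXiv:2602.05997.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Drift estimates and a Tauberian theorem}

Let $c_x(z)$ be the vector of payments of the budgeted advertisers on a page of type $x$. The \emph{drift} of a Lipschitz $C^1$ function $f$ is
\[
\mathcal Lf(z)=\rho\cdot\nabla f(z)+\sum_x\nu_x\big(f(z-c_x(z))-f(z)\big).
\]
The process $f(Z(t))-\int_0^t\mathcal Lf(Z(s))\,ds$ is a martingale whose jumps are bounded and occur at rate at most $1$. We use two standard consequences.
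\begin{itemize}
\item[(D1)] This martingale is $o(t)$ almost surely. By Doob's inequality, the probability that it moves by more than $y^{2/3}$ within time $O(y)$ is $O(y^{-1/3})$.
\item[(D2)] If $f\ge0$, and $\mathcal Lf\le-c<0$ before a stopping time $\tau$, then $\E_z\tau\le f(z)/c$ and $\E_ze^{c'\tau}\le e^{Cf(z)}$ for some constants $c',C>0$.
\end{itemize}

\begin{theorem}[Tauberian theorem {\cite[XIII.5]{Feller}}]\label{thm:tauber}
Let $g\ge0$ be bounded and measurable. If $\lambda\int_0^\infty e^{-\lambda t}g(t)\,dt$ converges as $\lambda\downarrow0$, then $t^{-1}\int_0^tg(s)\,ds$ converges to the same limit as $t\to\infty$.
\end{theorem}

\subsection{Two budgeted advertisers}

In this subsection $m=2$. Smaller $m$ is covered by adding advertisers who never bid. Choose the unit of money so that all bids, reserve prices and $\rho_i$ are integers. Then $Z(t)\in\mathbb N^2$ at integer times. Let $H$ exceed every threshold, and let $\theta_i$ be the drift of $z_i$ on $[H,\infty)^2$, where it is constant.

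\begin{lemma}\label{le:chi}
Suppose $\theta_2\ge0$. There are $c,C>0$ with the following property. For every $M\ge1$, there is a nonnegative $C^1$ function $\chi$ of $z_2$ alone, vanishing for $z_2\ge H+M$, such that $\mathcal L\chi\le-c$ when $z_2<H\le z_1$, and $\mathcal L\chi\le C/M$ when $z_1,z_2\ge H$.
\end{lemma}

\begin{proof}
Let $\chi'(y)=-(1+y)$ on $[0,H]$, and let $\chi'$ rise linearly to $0$ on $[H,H+M]$. Suppose $z_1\ge H$. On each page, advertiser $2$ either stays out or pays what she would pay with a large balance. So the drift $d$ of $z_2$ is at least $\theta_2\ge0$.

For $z_2<H$ we get $\mathcal L\chi\le-d-\frac12\sum_x\nu_xc_{x,2}(z)^2$. The right side takes finitely many values. All are negative, because $d=\rho_2$ when the sum vanishes. For $z_2\ge H$, use $\chi'\le0$ and $\chi''\le(1+H)/M$.
\end{proof}

A \emph{$1$-sojourn} runs from a given state $w$ until $Z_2<H$, and a \emph{$2$-sojourn} runs until $Z_1<H$. Either may be empty. For a sojourn of duration $\tau$, put
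\[
u_\lambda(w)=\sqrt\lambda\;\E_w\int_0^\tau e^{-\lambda t}dt,\qquad
\tilde u_\lambda(w)=\sqrt\lambda\;\E_w\int_0^\tau e^{-\lambda t}\,\bar r(Z(t))\,dt .
\]
We call a family of nonempty sojourns, indexed by $w$,
\begin{itemize}
\item \emph{escaping} if $\PP_w(\tau=\infty)>0$ for each $w$, and the time average of $\bar r$ converges almost surely on that event;
\item \emph{short} if $\E_w\tau\le C(1+|w|)$;
\item \emph{critical} if $\tau<\infty$ almost surely, $u_\lambda(w)\le C(1+|w|)$ for small $\lambda$, and both $u_\lambda(w)$ and $\tilde u_\lambda(w)$ converge as $\lambda\downarrow0$, the first to a positive limit.
\end{itemize}

\begin{lemma}[Sojourns]\label{le:soj}
Suppose $\theta_1<0$, and fix $K_0\ge H$. The $1$-sojourns from states with $w_1\le K_0$ and $w_2\ge H$ form an escaping, short or critical family. Moreover, $\PP_w(\tau<\infty,\,|Z(\tau)|>y)\le Ce^{-cy}$, with $c,C>0$ independent of $w$. The same holds with the indices exchanged.
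\end{lemma}

\begin{proof}
Until time $\tau$, $Z$ agrees with the free process in which advertiser $2$ always bids and her balance may become negative. In the free process, $Z_1$ is Markov. Let $T_0<T_1<\cdots$ be the times at which it reaches $H$ from below, and let $X_n=Z_2(T_n)$. Cycle $0$ is $[0,T_0]$, and the cycles $[T_{n-1},T_n]$ for $n\ge1$ are i.i.d. Write $D=T_1-T_0$ and $\xi=X_1-X_0$.

Let $V_n$ be one plus the duration of cycle $n$ plus its number of pages. The $V_n$ have an exponential moment, uniformly in $w$. Indeed, (D2) applies while $Z_1\ge H$, and from below $H$ a page-free interval of length $H/\rho_1$ ends the cycle.

Since $\theta_1<0$, advertiser $1$ pays for some page type whenever $Z_1\ge H$. Consider a long page-free interval, then pages of that type until $Z_1<H$, then another page-free interval. This shows the following.
\begin{itemize}
\item[($*$)] In any cycle, with positive probability, advertiser $2$ pays nothing and her balance rises by more than any given amount.
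\end{itemize}
In particular, $\xi$ is not constant.

Let $\kappa$ be the index of the cycle containing $\tau$. For an integer $j\ge0$, the expected number of $n<\kappa$ with $X_n\in[H+j,H+j+1)$ is at most $C(1+j)^2$. If $\E\xi>0$, this holds because a transient random walk has a bounded expected number of visits to unit intervals. If $\E\xi\le0$, the central limit theorem shows that after each such visit the walk falls below $H$ within $O((1+j)^2)$ steps with probability at least $1/4$. To end the sojourn from such a level, a cycle must have $V_n\ge cj$. Hence
\[
\PP_w(\kappa<\infty,\,V_\kappa\ge y)\le\PP_w(V_0\ge y)+\sum_{j\ge0}C(1+j)^2\,\PP\big(V_1\ge\max(y,cj)\big),
\]
which decays exponentially in $y$, uniformly in $w$. The quantities $|Z(\tau)|$, $|X_\kappa|$ and $T_\kappa-\tau$ are all $O(V_\kappa)$. This proves the tail bound.

If $\E\xi>0$, then $X_n/n\to\E\xi$ and $V_n/n\to0$. Together with ($*$), this gives $\PP_w(\tau=\infty)>0$. The time average converges by the renewal-reward theorem, so the family is escaping. If $\E\xi<0$, then $\E_w\kappa=O(1+|w|)$, and the family is short by Wald's equation.

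Finally, let $\E\xi=0$, so that $\kappa<\infty$ almost surely. For small $\lambda>0$, the equation $\E e^{-\lambda D-\gamma\xi}=1$ has a root $\gamma\sim(2\lambda\,\E D/\E\xi^2)^{1/2}$. The martingale $e^{-\lambda T_n-\gamma X_n}$, stopped at $\kappa$, is dominated by the integrable variable $1+e^{\gamma|X_\kappa|}$. Optional stopping gives
\[
\E_w\big[1-e^{-\lambda T_\kappa}\big]
=\E_w\big[1-e^{-\lambda T_0-\gamma X_0}\big]-\E_w\big[e^{-\lambda T_\kappa}(1-e^{-\gamma X_\kappa})\big].
\]
After division by $\gamma$, the right side is at most $C(1+|w|)$ and tends to $\E_wX_0-\E_wX_\kappa$. Since $\E_w(T_\kappa-\tau)=O(1)$, this gives the bound on $u_\lambda(w)$ and its convergence. The limit is positive when $w_2$ is large. By ($*$) and the Markov property, it is positive for every $w$.

For $g=1$ and for $g=\bar r$, independence of the cycles gives
\[
\E_w\int_0^\tau e^{-\lambda t}g\,dt
=\E_w\Big[\sum_{n=1}^{\kappa}e^{-\lambda T_{n-1}}\Big]\,\E\int_{T_0}^{T_1}e^{-\lambda(t-T_0)}g\,dt+O(1),
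\]
where the last integral refers to the free process. Its expectation converges as $\lambda\downarrow0$, to $\E D>0$ when $g=1$. So $\tilde u_\lambda(w)$ converges too, and the family is critical.
\end{proof}

\begin{proposition}\label{pr:two}
With at most two budgeted advertisers, $r(N)$ converges as $N\to\infty$.
\end{proposition}

\begin{proof}
\emph{Case 1: $\theta_1,\theta_2\ge0$.} Consider the countable chain $Z(0),Z(1),\dots$. On the event that it enters a positive recurrent class, the time average of $\bar r$ converges almost surely by the renewal-reward theorem. Off that event, the chain almost surely visits each finite set with frequency zero. Balances rise at bounded speed, so $Z$ then spends a vanishing fraction of time in each bounded set.

Apply (D1) to the function $\chi$ of Lemma~\ref{le:chi}. On $\{z_1<H\}$, its drift vanishes outside a bounded set. So the upper limit of the fraction of time spent in $\{z_2<H\le z_1\}$ is at most $C/(cM)$ for every $M$, and hence zero. By symmetry, the fraction of time spent in $[H,\infty)^2$ tends to one, and $\bar r$ is constant there. Thus the time average converges almost surely, and bounded convergence applies.

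\emph{Case 2: some $\theta_i<0$, say $\theta_1<0$.} Lemma~\ref{le:soj} applies to $1$-sojourns, and also to $2$-sojourns if $\theta_2<0$. If $\theta_2\ge0$, choose $L$ and then $M$ large. The function $z_1+L\chi(z_2)$ then has drift at most $\theta_1/2$ on $\{z_1\ge H\}$. By (D2), the $2$-sojourns are short, and so their endpoints have expected norm $O(1+|w|)$.

Choose $K\ge H$ so that a $1$-sojourn started with $z_1<H$ ends with $z_1>K$ with probability at most $1/2$. A \emph{trip} starts at an integer time with a $1$-sojourn. It alternates $1$-sojourns and $2$-sojourns until a $1$-sojourn ends with $z_1\le K$, and then waits for the next larger integer time. We cut the trajectory into consecutive trips. Their starting points form a finite Markov chain, with one extra absorbing state for a trip that never ends.

The number of sojourns in a trip has a geometric tail. By the bounds on endpoints, the sum of $1+|w|$ over the starting points $w$ of these sojourns has finite expectation. An endless trip contains an endless escaping sojourn, so the time average of $\bar r$ converges almost surely on that event. Otherwise, the finite chain reaches a recurrent state $o$. By the strong Markov property and bounded convergence, it suffices to prove that the expected time average converges when $Z(0)=o$.

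Let $\sigma$ be the time at which the chain of trips first returns to $o$. It is finite almost surely, so almost surely no escaping sojourn starts before $\sigma$. Let $S_n$ and $W_n$ be the starting times and states of the nonempty sojourns before $\sigma$. Then $\E\sum_n(1+|W_n|)<\infty$. If these sojourns are almost surely all short, then $\E\sigma<\infty$ and the renewal-reward theorem applies. Otherwise,
\[
\sqrt\lambda\;\E_o\int_0^\sigma e^{-\lambda t}dt=\E\sum_ne^{-\lambda S_n}u_\lambda(W_n)+O(\sqrt\lambda)
\]
converges to a positive limit, by dominated convergence. The same expression with $\bar r$ inserted also converges. By regeneration at $\sigma$,
\[
\lambda\int_0^\infty e^{-\lambda t}\,\E_o\bar r(Z(t))\,dt
=\frac{\E_o\int_0^\sigma e^{-\lambda t}\,\bar r(Z(t))\,dt}{\E_o\int_0^\sigma e^{-\lambda t}dt}.
\]
The right side converges, and Theorem~\ref{thm:tauber} finishes the proof.
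\end{proof}

\subsection{An oscillator}

An \emph{oscillator} is the following set of page types and advertisers. It comes in a version with three budgeted advertisers $A_1,A_2,A_3$, and in a plain version with a fourth, $A_0$. The parameters $H\ge2$ and $K\ge1$ are integers. Reserve prices are zero, and thresholds equal bids except in one entry of the table. Ties go to the higher index, and the unbudgeted advertiser $U$ loses all ties.

\begin{center}
\begin{tabular}{cll}
\toprule
Type & Bids, three advertisers & Bids, plain version\\
\midrule
0 & (absent) & $A_1$: $H$;\quad $A_0$: 1;\quad $U$: 1\\
1 & $A_1$: $H$;\quad $A_3$: 1 & $A_1$: $H$;\quad $A_3$: 1\\
2 & $A_2$: 1;\quad $A_1$: 1, threshold $H+K$ & $A_2$: 1;\quad $A_0$: 1\\
3 & $A_3$: 1;\quad $A_2$: 1 & $A_3$: 1;\quad $A_2$: 1\\
\bottomrule
\end{tabular}
\end{center}

Every payment is $0$ or $1$. We may add other page types without affecting the balances, provided that the $A_i$ never win them.

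Put $Y_1=Z_1-H+1$, and $Y_i=Z_i$ for $i\ne1$. Let $I_i=\one\{Y_i\ge1\}$, and call $A_i$ \emph{on} when $I_i=1$. In the version with three advertisers, put $\nu_0=0$ and $I_0=\one\{Y_1\ge K+1\}$, and ignore all statements about $Y_0$. In both versions,
\begin{equation}\label{eq:bal}
dY_i=(\rho_i-I_i\mu_i)\,dt+dM_i,
\end{equation}
where the $M_i$ are martingales as in (D1), and
\[
\mu_0=\nu_0(1-I_1),\qquad \mu_1=\nu_0+\nu_1I_3,\qquad \mu_2=\nu_2I_0,\qquad \mu_3=\nu_3I_2 .
\]
The bid $H$ enters only through the initial condition $Y_1(0)=1-H$.

\begin{proposition}[Square wave]\label{pr:osc}
Let $0<a<b$, $\Gamma>b/a$ and $0<\epsilon\le1/2$, and put $G=\bigcup_{j\in\mathbb Z}[a\Gamma^j,b\Gamma^j]$. In either version, there are parameters with $\nu_0+\nu_1+\nu_2+\nu_3\le\epsilon$ such that
\[
\limsup_{t\to\infty}\frac1t\,\E\int_0^t\big|I_2(s)-\one_G(s)\big|\,ds\le2\epsilon .
\]
\end{proposition}

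The rest of this subsection proves the proposition. Each interval of $G$ is $\Lambda_+=(b-a)\Gamma/(a\Gamma-b)$ times as long as the gap before it. Each gap is $\Lambda_-=\Gamma/\Lambda_+$ times as long as the interval before it.

Choose a positive rational $\nu_1\le\epsilon/4$, and put $\nu_0=\nu_1$ in the plain version. Choose a rational $\delta>0$ with
\begin{equation}\label{eq:delta}
\nu_1/\delta>2(1+\Lambda_+)(1+2\Lambda_-/\epsilon),
\end{equation}
and put $\rho_1=\nu_0+\nu_1-\delta$ and $f_1=\delta/(\nu_0+\nu_1)$. In the plain version, $\rho_0$ will be a rational number in $(0,\nu_0f_1)$.

While $A_3$ is on, the pair $(Y_0,Y_1)$ evolves by itself. The next lemma describes this pair with $I_3$ frozen at $1$. Payments are integers, so we always have $Y_i(t)\equiv\rho_it\pmod 1$, and we only consider starting states that satisfy this relation.

\begin{lemma}\label{le:pair}
There is a constant $f_0\le1$ with the following property. Start the frozen pair with $0\le Y_0,Y_1=O(y^{3/4})$, and run it for a time $O(y)$. With probability $1-O(y^{-1/3})$,
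\begin{enumerate}
\item the integral of $I_0$ over the first $t$ time units is $(1-f_0)t+O(y^{3/4})$, uniformly in $t$; and
\item $Y_0,Y_1\le y^{2/3}$ after an initial period of length $O(y^{3/4})$.
\end{enumerate}
With three advertisers, $f_0\to1$ as $K\to\infty$. In the plain version, $f_0\to1$ as $\rho_0\to0$, and $\rho_0\le\nu_0(1-f_0)$.
\end{lemma}

\begin{proof}
In the plain version, $W=Y_1/(\nu_0+\nu_1)+Y_0/\nu_0$ has drift $\rho_0/\nu_0-f_1<0$ whenever $A_0$ or $A_1$ is on. With three advertisers, $W=Y_1/\nu_1$ has drift $-f_1$ whenever $A_1$ is on.

Let $P$ be a positive integer with all $P\rho_i$ integers, $i\le1$. Say that the pair \emph{regenerates} at a multiple of $P$ at which its coordinates all equal $1$. From a bounded state, this happens within time $2P$ with probability bounded below. It suffices that a burst of pages of type $0$ (type $1$ with three advertisers) turns the advertisers off during the last time unit before a multiple of $P$. After a failed attempt, the state is still bounded. With (D2), it follows that the time $\tau$ until regeneration satisfies $\E e^{c\tau}\le Ce^{CW}$.

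Let $1-f_0$ be the mean integral of $I_0$ between two regenerations, divided by the mean time between them. Except with probability $O(y^{-1/3})$, the first regeneration comes within time $O(y^{3/4})$, and the next $O(y)$ gaps are shorter than $y^{1/2}$. By Kolmogorov's inequality, except with probability $O(y^{-1/3})$, the partial sums of the integrals of $I_0-(1-f_0)$ over these gaps stay within $y^{2/3}$. This proves both numbered claims.

With three advertisers, $1-f_0$ is the long-run fraction of time with $Y_1\ge K+1$. The process $Y_1$ does not depend on $K$, so this fraction tends to $0$ as $K\to\infty$.

In the plain version, $A_0$ pays at long-run rate $\rho_0$, and at rate at most $\nu_0$ while she is on. Hence $\rho_0\le\nu_0(1-f_0)$. Call a page of type $0$ that finds $A_1$ off an \emph{opening}. Openings do not depend on $\rho_0$, and they occur with positive probability between two regenerations of $Y_1$ alone. So the long-run fraction $\alpha_n$ of times $t$ with no opening in $[t,t+n]$ is independent of $\rho_0$ and tends to $0$ as $n\to\infty$. If $A_0$ is on at time $t$ and there is an opening in $[t,t+n]$, then she pays during that interval. Therefore $1-f_0\le\alpha_n+n\rho_0$ for every $n$.
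\end{proof}

\paragraph{Remaining parameters.}
Choose $K$ or $\rho_0$ so that $f_0\ge1-\epsilon/2$. Put $J=\nu_1/\delta$ with three advertisers, and $J=(\nu_1/\delta)\,\nu_0f_1/(\nu_0f_1-\rho_0)$ in the plain version. We choose $f_2,f_3$ with
\begin{equation}\label{eq:tune}
f_0\Big(\frac1{f_3}-\frac1{f_2}\Big)=\Lambda_+,\qquad
(Jf_3-1)\Big(1-\frac{f_2}{f_0}\Big)=\Lambda_- .
\end{equation}
For $f_2\in[1-\epsilon,f_0]$, the first equation defines $f_3<f_2$ with $1/f_3\le2(1+\Lambda_+)$. By \eqref{eq:delta}, $Jf_3\ge\nu_1f_3/\delta>1+2\Lambda_-/\epsilon$. So the left side of the second equation exceeds $\Lambda_-$ at $f_2=1-\epsilon$. It vanishes at $f_2=f_0$. By continuity, there is a solution, and it satisfies
\[
f_0>f_2>f_3>\delta/\nu_1,\qquad f_2>1-\epsilon .
\]
For $i=2,3$, take a rational $\rho_i>0$ so small that $\nu_i=\rho_i/(1-f_i)$ is at most $\epsilon/4$. These choices do not affect $f_0$. Only $H$ is still free, and the implied constants below do not depend on it.

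\begin{lemma}\label{le:one}
Let $\eta\ge1$. Consider a time interval, with time measured from its start, on which $M_i$ varies by $O(\eta)$ and $\int_0^t(\rho_i-\mu_i)\,ds=gt+O(\eta)$ for a constant $g$. Suppose $Y_i(0)\ge0$.
\begin{enumerate}
\item If $A_i$ is on throughout, then $Y_i(t)=Y_i(0)+gt+O(\eta)$.
\item If $g>0$, the same formula holds, and $A_i$ is on after time $O(\eta)$.
\item If $g<0$ and $Y_i(0)=O(\eta)$, then $Y_i=O(\eta)$ throughout, and we call $A_i$ \emph{pinned}. If also $\mu_i$ is constant, then $\int_0^tI_i\,ds=(\rho_i/\mu_i)t+O(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:bal}. Since $I_i\le1$, we always have $Y_i(t)\ge Y_i(0)+gt-O(\eta)$. If $g>0$, this shows that $A_i$ is on after time $O(\eta)$, and \eqref{eq:bal} gives the second claim. For the third, apply the first claim from the last time before $t$ at which $A_i$ was off, or from time $0$ if there is none. This gives $Y_i(t)=O(\eta)$, and \eqref{eq:bal} then gives the integral.
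\end{proof}

Call a state \emph{ready at level $y$} if $Y_2=y$ and $0\le Y_0,Y_1,Y_3\le y^{3/4}$.

\begin{lemma}[One turn]\label{le:turn}
Start from a state that is ready at a large level $y$, and put $\eta=y^{3/4}$. With probability $1-O(y^{-1/3})$, the process passes through four consecutive phases whose lengths are within $O(\eta)$ of numbers $T_1,\dots,T_4$ that satisfy
\begin{equation}\label{eq:T}
T_1=\frac y{\nu_2f_2},\qquad T_2+T_3=(Jf_3-1)T_1,\qquad T_4=\frac{f_2-f_3}{f_3}(T_2+T_3).
\end{equation}
In phases $1$ and $4$, $A_2$ is off for a total time $O(\eta)$. During the first $t$ time units of phases $2$ and $3$, she is on for a time $(1-f_2)t+O(\eta)$. Phase $4$ ends at a stopping time, in a state that is ready at level $\Gamma y+O(\eta)$.
\end{lemma}

\begin{proof}
By (D1), we may assume that each $M_i$ varies by $O(y^{2/3})$ up to time $2(T_1+\dots+T_4)$. The estimates below apply up to that time, and show that all four phases end before it. Each phase ends when the condition in the table first holds. We claim that the balances move at the listed rates, with errors $O(\eta)$. A dash denotes a balance that stays $O(\eta)$.
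\begin{center}
\begin{tabular}{cccccc}
\toprule
Phase & Ends when & $Y_0$ & $Y_1$ & $Y_2$ & $Y_3$\\
\midrule
1 & $I_2=0$ & $\rho_0$ & $\nu_1f_3-\delta$ & $-\nu_2f_2$ & --\\
2 & $I_0I_1=0$ & $\rho_0$ & $-\delta$ & -- & $\nu_3(f_2-f_3)$\\
3 & $I_0=0$ & $\rho_0-\nu_0f_1$ & -- & -- & $\nu_3(f_2-f_3)$\\
4 & $I_3=0$ & -- & -- & $\nu_2(f_0-f_2)$ & $-\nu_3f_3$\\
\bottomrule
\end{tabular}
\end{center}
In each phase, some indicator equals $1$ by definition. We start from it and apply Lemma~\ref{le:one} around the cycle, so the argument is not circular.

\emph{Phase 1.} Since $I_2=1$, $A_3$ is pinned and is on a fraction $1-f_3$ of the time. So $Y_1$ rises at rate $\rho_1-\nu_0-\nu_1(1-f_3)=\nu_1f_3-\delta$. After time $O(\eta)$ we thus have $I_1=1$, so $Y_0$ rises at rate $\rho_0$. In both versions, $I_0=1$ after time $O(\eta)$. So $Y_2$ falls at rate $\nu_2-\rho_2=\nu_2f_2$, which gives $T_1$.

\emph{Phase 2.} Since $I_0=I_1=1$, $Y_0$ keeps rising, while $A_2$ is pinned and is on a fraction $1-f_2$ of the time. So $Y_3$ rises at rate $\nu_3(f_2-f_3)$, and $A_3$ is on after time $O(\eta)$. So $Y_1$ falls at rate $\delta$. This gives $T_1+T_2=(\nu_1f_3/\delta)T_1$.

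\emph{Phase 3.} With three advertisers, this phase is empty. In the plain version, $I_0=1$, so $A_2$ stays pinned and $Y_3$ keeps rising. So $A_1$ is pinned and is off a fraction $f_1$ of the time, and $Y_0$ falls at rate $\nu_0f_1-\rho_0$. This gives $T_3=\rho_0(T_1+T_2)/(\nu_0f_1-\rho_0)$. In both versions, $T_1+T_2+T_3=Jf_3T_1$.

\emph{Phase 4.} Since $I_3=1$, the pair $(Y_0,Y_1)$ agrees with the frozen pair, started from a state of size $O(\eta)$. We may assume that the conclusions of Lemma~\ref{le:pair} hold. Then $Y_2$ rises at rate $\rho_2-\nu_2(1-f_0)=\nu_2(f_0-f_2)$, and $A_2$ is on after time $O(\eta)$. So $Y_3$ falls at rate $\nu_3f_3$, which gives $T_4$.

At the end, $Y_3<1$ and $Y_0,Y_1\le y^{2/3}$. By \eqref{eq:T} and \eqref{eq:tune},
\[
Y_2=\nu_2(f_0-f_2)T_4+O(\eta)=\Lambda_+\Lambda_-\,y+O(\eta)=\Gamma y+O(\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:osc}]
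Advertiser $A_1$ is off until the deterministic time $t_0=H/\rho_1$, when $Y_1=1$. We apply (D1) and Lemma~\ref{le:one} on $[0,t_0]$, with $\eta=H^{2/3}$. With three advertisers, $I_0=0$ on this interval. In the plain version, $A_0$ is pinned and is on a fraction $\rho_0/\nu_0\le1-f_0<1-f_2$ of the time. In both versions, $Y_2$ therefore rises at a constant positive rate, and $A_3$ is pinned. So with probability $1-O(H^{-1/3})$, the state at time $t_0$ is ready at a level $y_0=c_0H+O(H^{2/3})$, where $c_0>0$ is a constant.

Now apply Lemma~\ref{le:turn} repeatedly, using the strong Markov property. As long as the turns succeed, the levels satisfy $y_{j+1}=\Gamma y_j\,(1+O(y_j^{-1/4}))$. For large $H$, this implies $y_j\ge y_0\Gamma^{j/2}$. Both the failure probabilities and the relative errors are then summable. Hence, on an event $\mathcal E$ of probability $1-O(H^{-1/3})$, all turns succeed and
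\begin{equation}\label{eq:levels}
y_j=c_0H\,\Gamma^j\,\big(1+O(H^{-1/4})\big)\qquad\text{uniformly in }j .
\end{equation}

Call phases $2$ and $3$ of a turn a \emph{low stretch}. Call phase $4$ together with the next phase $1$ a \emph{high stretch}. By \eqref{eq:T} and \eqref{eq:tune}, the ratio of their nominal lengths is
\[
\frac{T_4+\Gamma T_1}{T_2+T_3}=\frac{f_0}{f_2}\cdot\frac{T_4}{T_2+T_3}=\Lambda_+ .
\]
The first low stretch has nominal length $c_1H$, for a constant $c_1>0$. Take $H$ to be the integer nearest to $(a\Gamma-b)\Gamma^{\ell}/c_1$, for a large integer $\ell$. By \eqref{eq:levels}, the successive low and high stretches then have the same lengths as the successive gaps and intervals of $G$ beyond $b\Gamma^\ell$, up to factors $1+O(H^{-1/4})$. The first low stretch starts at time $O(H)$, and also $b\Gamma^\ell=O(H)$. So each endpoint $s\ge b\Gamma^\ell$ of $G$ is within $O(H^{-1/4})s+O(H)$ of the matching endpoint of a stretch.

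On $\mathcal E$, the union of the high stretches thus differs from $G$, within $[0,t]$, by a set of measure $O(H^{-1/4})t+O(H\log t)$. The errors $O(y_j^{3/4})$ of the turns begun by time $t$ add up to $O(t^{3/4})$. Therefore
\[
\limsup_{t\to\infty}\frac1t\,\E\int_0^t|I_2-\one_G|\,ds\le(1-f_2)+O(H^{-1/4})+\PP(\mathcal E^c),
\]
which is at most $2\epsilon$ when $\ell$ is large.
\end{proof}

\subsection{Proof of main results}

On a \emph{readout page}, an unbudgeted advertiser bids $2$ and $A_2$ bids $1$, with threshold $1$. Advertiser $A_2$ never wins it. With reserve price zero, the page earns $I_2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first part follows from Proposition~\ref{pr:two}. Every point of the diagonal is obtained by mixing pages that have no bidder with pages that have two unbudgeted bids of $1$.

For the second part, \eqref{eq:manski} gives one inclusion. Conversely, write a point of the stated set as $(y,\,qy+(1-q)z)$, with $y,z\in[0,1]$. Let $\epsilon<\min(q,1/2)$ and $\Gamma=1/\epsilon$. Take an oscillator from Proposition~\ref{pr:osc}, with $[a,b]=[q,1]$ if $z\ge y$, and with $[a,b]=[\epsilon,q]$ otherwise. Divide the remaining page probability among readout pages, pages with two unbudgeted bids of $1$, and pages with no bidder, in proportions $|y-z|$, $\min(y,z)$ and $1-\max(y,z)$. Set all reserve prices to zero. Then
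\[
\bar r=\min(y,z)+|y-z|\,I_2+O(\epsilon).
\]
Let $N=\Gamma^j$. The function $\min(y,z)+|y-z|\one_G$ equals $y$ on $(\epsilon N,qN)$ and $z$ on $(qN,N)$. So for large $j$,
\[
R(qN)/N=qy+O(\epsilon),\qquad R(N)/N=qy+(1-q)z+O(\epsilon),
\]
with absolute implied constants. Now let $\epsilon\to0$. Either version of the oscillator can be used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mirror}]
We may assume $\epsilon\le1$. Take the plain oscillator with $a=2$, $b=4$, $\Gamma=4$ and accuracy parameter $\epsilon/2$. Split the remaining probability equally between readout pages and pages with two unbudgeted bids of $1/2$. Each of these two types has probability $\pi\in[1/2-\epsilon/4,\,1/2]$. Treatment $w$ has reserve price zero everywhere. Treatment $v$ raises it to $1$ on these two types.

The balances have the same law under both treatments. Treatment $v$ gains $1-I_2$ on a readout page, and loses $1/2$ on a page of the other type. Hence
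\[
r_v(N)-r_w(N)=\frac\pi N\,\E\int_0^N\Big(\frac12-I_2(t)\Big)dt .
\]
Almost everywhere, $\frac12-\one_G(t)=\frac12(-1)^{\lfloor\log_2t\rfloor}$. This function changes sign when $t$ doubles, and its integral over $[0,1]$ is $-1/6$. Its average over $[0,N]$ is therefore $2\phi(N)$. Proposition~\ref{pr:osc} gives
\[
\limsup_{N\to\infty}\big|r_v(N)-r_w(N)-\phi(N)\big|\le\pi\epsilon+\frac{1-2\pi}{12}<\epsilon .
\]
This is the claim about $\Delta$. The claim about $\hat\Delta$ follows from \eqref{eq:hat} and $\phi(N/2)=-\phi(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
Let $n\ge2$ and $\Gamma=2n$. For $l=1,\dots,n-1$, put
\[
a_l=l/n,\qquad b_l=a_l+F((l+1)/n)-F(l/n).
\]
For each $l$ with $b_l>a_l$, take a plain oscillator with parameters $a_l,b_l,\Gamma$ and accuracy parameter $1/n^2$, on its own page types and advertisers. Let $G$ be the union of the corresponding sets. Give all the remaining probability to one page type, on which an unbudgeted advertiser bids $2$ and every copy of $A_2$ bids $1$. With reserve price zero, this page earns the maximum of their indicators. Summing the errors in Proposition~\ref{pr:osc} gives
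\[
\limsup_{N\to\infty}\frac1N\,\E\int_0^N\big|\bar r(Z(t))-\one_G(t)\big|\,dt\le\frac3n .
\]
The set $G$ is invariant under multiplication by $\Gamma$. For $1\le l\le n-1$, its measure in $[l/n,(l+1)/n]$ equals the increment of $F$ over that interval. So the measure of $G\cap[0,u]$ is within $2/n$ of $F(u)$ for every $u\in[0,1]$. For $N=\Gamma^j$ with $j$ large, we get $|R(uN)/N-F(u)|\le6/n$ for all such $u$. It remains to take $n=\lceil6/\epsilon\rceil$.
\end{proof}

\end{document}
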